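# FemtoCaching with Sparse Codes: How Many Packets Must a Cached Symbol Combine?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In FemtoCaching, helpers store either plain files or symbols of an ideal MDS code. If each user reaches at most $d$ helpers, uncoded placement may lose a fraction $(1-1/d)^d$ of the delay saving of MDS placement. We ask how much of this loss remains when a cached symbol may combine $r$ packets on average, for an integer $r$, and files may be split arbitrarily finely. For $r<d$, the worst-case loss over all topologies, link delays and popularity distributions is $(1+O(r^4e^{-r}))(1-r/d)^d$, uniformly in $d$. For $r\ge d$ it is exactly zero. When $d$ is unrestricted, we determine the exact worst-case fraction $\alpha_r$ of the saving that can be kept, which is $0.632, 0.838, 0.939,\dots$ for $r=1,2,3,\dots$. This fraction can be approached in randomized polynomial time. Exceeding it by a constant is NP-hard, even on networks where an uncoded placement serves every request. The constructions are linear over a large field and do not mix files. The converses allow nonlinear codes that mix files.

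## I. Introduction

The FemtoCaching architecture of Shanmugam, Golrezaei, Dimakis, Molisch and Caire [1] relieves a cellular base station (BS) by storing popular files at helpers close to the users. Two kinds of placement are analyzed in [1]. Placing whole files optimally is NP-hard, while placing symbols of an ideal MDS code is a linear program (LP). For equal helper delays, rounding this LP gives an uncoded placement that keeps a fraction $1-(1-1/d)^d$ of its value. Here $d$ is the largest number of helpers in range of a user.

The two placements are at opposite extremes of complexity. An uncoded symbol depends on one packet, and an MDS parity symbol depends on an entire file. The number of packets on which a symbol depends is its *degree*. It measures the work needed to compute the symbol directly from the library, and it determines how many cached symbols must be rewritten, on average, when a packet changes.

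This paper studies how far the ratio of [1] can be improved with symbols of degree $r$. The difficulty is that a helper belongs to many overlapping neighborhoods, and its symbols must be nearly independent of the other symbols in each of them.

### A. Prior Work

The ratio in [1] comes from pipage rounding [2]. Placements using finite MDS codes and random linear fountain codes were optimized in [3], [4].

The best earlier guarantee that we know for degree $r$ comes from applying an MDS code to blocks of $r$ packets. Placement then becomes a multi-coverage problem, for which Barman, Fawzi, Ghoshal and Gürpınar [5] obtain the ratio $1-r^re^{-r}/r!$. This ratio is optimal for multi-coverage [5], [6]. Its loss is about $1/\sqrt{2\pi r}$.

The constant $\alpha_r$ is known as the limiting normalized rank of a square matrix with independent uniform rows of weight $r$; see [7], [8]. Its achievability follows from such formulas, and our Lemma 2 adapts the method of Bordenave, Lelarge and Salez [7]. These results describe particular random ensembles. They do not limit a code designed for a given network.

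We use several other known ideas. Counting uncovered packets is a standard converse for fountain codes [9]. Windowed codes appear in [10]. The auxiliary Lemma 6 uses the interpolation method, which is applied to ranks in [8]. Our reduction uses Feige's partition gadget [11] and the symmetry of 3-colorings, as in [12], [13]. Hardness of the ratio $1-1/e$ for whole files essentially follows from those works.

### B. Contributions

Let $\alpha(d,r)$ be the worst-case fraction of the MDS saving attainable with average degree $r$, where the number of packets and the alphabet may be chosen freely.

- **Bounded connectivity.** There is an absolute constant $C$ such that, for all integers $1\le r\le d$,
$$(1-r/d)^d\;\le\;1-\alpha(d,r)\;\le\;(1+Cr^4e^{-r})(1-r/d)^d .$$
Degree $d$ attains the MDS optimum exactly on every network, and no smaller degree does (Theorems 1–3). For the example $d=4$ discussed in [1], degree two raises the guarantee from $0.68$ to at least $0.89$.

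- **Unrestricted connectivity.** With the convention $0^0=1$, put
$$g(x)=1-rx^{r-1}+(r-1)x^r,\qquad \alpha_r=1-\max_{0\le x\le1}\big\{e^{-rx^{r-1}}-g(x)\big\}.\tag{1}$$
Then $\inf_d\alpha(d,r)=\alpha_r$. Unless NP = RP, $\alpha_r$ is also the exact threshold for randomized polynomial-time approximation (Theorems 4 and 5).

## II. Sparse Placement Model and Assumptions

The network is that of [1]. There are $H$ helpers, $U$ users and $F$ files of equal size. File $f$ is requested with probability $P_f$. Each helper has room for an integer number $M\ge1$ of files.

User $u$ reaches a set $\mathcal H(u)$ of $d_u\le d$ helpers, with per-bit delays $\omega_{u,1}\le\dots\le\omega_{u,d_u}$. Its BS delay is $\omega_{u,d_u+1}\ge\omega_{u,d_u}$. For $1\le j\le d_u$, let $N_{u,j}$ be its $j$ fastest helpers, and let $w_{u,j}=\omega_{u,j+1}-\omega_{u,j}$.

The *saving* $S$ of a placement is the reduction in expected per-bit delay, summed over users, relative to using only the BS. By summation by parts, the coded problem of [1] has optimal saving
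$$S^*=\max_\rho\ \sum_{u,j,f}w_{u,j}P_f\min\Big\{1,\sum_{h\in N_{u,j}}\rho_{f,h}\Big\},\tag{2}$$
where $0\le\rho_{f,h}\le1$ and $\sum_f\rho_{f,h}\le M$. Storing the most popular file everywhere shows that
$$\sum_{u,j}w_{u,j}\le FS^*.\tag{3}$$

**Definition 1.** Each file consists of $k$ packets. All packets are independent and uniform on a finite alphabet, and the designer chooses $k$ and the alphabet. Each helper stores at most $Mk$ symbols from this alphabet. A symbol is an arbitrary function of a set of packets, called its *support*.

The placement has *degree $r$* if the supports at each helper have total size at most $rMk$. It is *simple* if, in addition, each symbol is a linear combination over a field of at most $r$ packets of one file.

Supports refer to source packets, so any precoding counts toward the degree. To serve a request, each helper in range sends a function of its cache, and the BS sends a function of the library. Message lengths may depend on the user and on the index of the requested file. Decoding must be error-free.

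We define $\alpha(d,r)=\inf\sup S/S^*$. The infimum is over networks with all $d_u\le d$ and $S^*>0$, and the supremum is over placements of degree $r$.

For a multiset $G$ of supports, let $\nu(G)$ be the size of a maximum matching between the supports and the packets they contain. We write unions of multisets as sums. The Appendix collects the standard facts (F1)–(F5) used below.

A network is *flat* if $M=1$, $P_f=1/F$, all helper delays are $1$, and the BS delay of user $u$ is $1+\mu_u$ for a probability distribution $\mu$ on the users.

**Lemma 1.**

(a) Let $G_{f,h}$ be multisets of supports of size at most $r$ inside file $f$, with $\sum_f|G_{f,h}|\le Mk$. Over any field with at least $2UdFk$ elements, random coefficients give, with probability at least $1/2$, a simple placement achieving
$$S=\frac1k\sum_{u,j,f}w_{u,j}P_f\;\nu\Big(\sum_{h\in N_{u,j}}G_{f,h}\Big).$$

(b) In a flat network, let $n=Fk$ and let $G_h$ be the supports stored at helper $h$. Every placement satisfies
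$$S\le\frac1n\,\mathbb E_{u\sim\mu}\,\nu\Big(\sum_{h\in\mathcal H(u)}G_h\Big).\tag{4}$$

*Proof.* (a) For each $(u,j,f)$, a maximum matching selects a minor that is a nonzero polynomial of degree at most $k$ in the coefficients. By the Schwartz–Zippel lemma, all these minors are nonzero with probability at least $1/2$. The ranks then equal the matching numbers. A user visits its helpers in order of delay, downloads only symbols that increase the rank, and obtains the remainder from the BS.

(b) Measure entropy $\mathsf H$ in packets, and let $Z$ be the caches seen by $u$. Suppose that $u$ recovers file $W_f$ from $\ell_1$ units sent by helpers and $\ell_0$ units sent by the BS. Then $\ell_0+\ell_1\ge k$ and $\ell_0\ge\mathsf H(W_f\mid Z)$. Its per-bit saving is therefore at most $\mu_uI(W_f;Z)/k$.

The files are independent, so $\sum_fI(W_f;Z)\le\mathsf H(Z)$. By (F2), some $\nu$ packets and symbols cover all incidences in $Z$. Their values determine $Z$, so $\mathsf H(Z)\le\nu$. ∎

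## III. Sparse Placement with Bounded Connectivity

### A. A network on which every sparse code loses

Let $\mathcal K(H,d)$ be the flat network with $F=d$ and one user for each tuple in $[H]^d$. A user is connected to the entries of its tuple, and $\mu$ is uniform. The choice $\rho_{f,h}=1/d$ fully serves every tuple with distinct entries. Hence $S^*\to1$ as $H\to\infty$.

**Theorem 1.** For $r\le d$, we have $\alpha(d,r)\le1-(1-r/d)^d$.

*Proof.* In $\mathcal K(H,d)$, let $q_p$ be the fraction of helpers with a support containing packet $p$. Then $\sum_pq_p\le rk=rn/d$. A matching uses only packets that lie in some support. By (4) and concavity,
$$S\le\frac1n\sum_p\big(1-(1-q_p)^d\big)\le1-(1-r/d)^d .$$
Now let $H\to\infty$. ∎

### B. Computationally efficient approximations

To approach this bound, each helper spreads its supports as evenly as possible. For $0\le m\le k$, define a random multiset $\mathrm{Reg}(m)$ as follows.

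1. Give each of the $k$ packets $\lfloor rm/k\rfloor$ sockets.
2. Give one more socket to each packet in a uniformly random subset, of the size that brings the total to $rm$.
3. Partition the sockets uniformly into $m$ groups of size $r$. The packets of each group form a support.

For $\rho_h\ge0$, write $r\rho_h=n_h+p_h$ with $n_h$ an integer and $0\le p_h<1$. For $x\in[0,1]^d$, define
$$D_h(z)=z^{n_h}(1-p_h+p_hz),\qquad \Phi_\rho(x)=\prod_hD_h(1-x_h^{r-1})-\sum_h\rho_hg(x_h).\tag{5}$$

**Lemma 2.** Fix $r$ and $d$. Let $G$ be the sum of independent copies of $\mathrm{Reg}(m_1),\dots,\mathrm{Reg}(m_d)$, where $k\to\infty$ and $m_h/k\to\rho_h$. Then
$$\liminf\ \mathbb E\,\nu(G)/k\ \ge\ 1-\max_x\Phi_\rho(x).$$
The same bound holds for $m_1$ independent uniform $r$-sets, with a single index $h=1$ and $D_1(z)=e^{-r\rho_1(1-z)}$.

*Proof.* Let $A$ be the real incidence matrix of $G$, with one column per packet. Let $\Pi$ be the orthogonal projector onto $\ker A$. Then
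$$k-\nu(G)\le\dim\ker A=\sum_p\Pi_{pp},\qquad \Pi_{pp}^{-1}=\min\{\|v\|^2:Av=0,\ v_p=1\}.\tag{6}$$
We use the conventions $\min\emptyset=1/0=\infty$ and $1/\infty=0$. By (6), deleting rows can only increase $\Pi_{pp}$.

Expose the neighborhood of a packet to a fixed depth. It contains a cycle with probability $o(1)$, and it converges in law to the following branching tree.

- For each $h$ independently, the root has a random number of child symbols of type $h$, with generating function $D_h$ and mean $r\rho_h$.
- Each symbol has $r-1$ child packets.
- A packet whose parent has type $h$ reproduces like the root, with $D_h$ replaced by $D_h'/D_h'(1)$.

Types with $\rho_h=0$ do not occur and can be ignored.

Keep only the rows in the first $R$ generations. Minimizing (6) from the leaves upward shows that the diagonal entry at the root is given by the recursion
$$Y_p=\Big(1+\sum_{a\text{ child of }p}\frac1{\Sigma_a}\Big)^{-1},\qquad \Sigma_a=\sum_{q\text{ child of }a}Y_q,\tag{7}$$
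with $Y=1$ at the boundary. As $R$ grows, these values decrease to limits that still satisfy (7). Denote the limit at the root by $Y_o$. It suffices to prove that $\mathbb EY_o=\Phi_\rho(x)$ for some $x$.

Let $x_h$ be the probability that $Y_q=0$ for a packet $q$ whose parent has type $h$. The event $Y_o>0$ says that $\Sigma_a>0$ for all children $a$ of the root. Its probability is $\prod_hD_h(1-x_h^{r-1})$. On this event, (7) gives
$$Y_o=1-\sum_a\frac{Y_o}{\Sigma_a}=1-\sum_a\frac{Y_o^{-a}}{Y_o^{-a}+\Sigma_a},$$
where $Y_o^{-a}$ is computed without the child $a$.

Let $Y_1,\dots,Y_r$ be independent values of packets whose parent has type $h$. By size-biasing, the expected contribution of type $h$ to the last sum is
$$r\rho_h\,\mathbb E\Big[\frac{Y_1}{Y_1+\dots+Y_r};\ Y_1>0,\ Y_2+\dots+Y_r>0\Big].$$
By symmetry, this equals $\rho_h$ times the probability that at least two of the $Y_i$ are positive. That probability is $g(x_h)$. Hence $\mathbb EY_o=\Phi_\rho(x)$. ∎

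Let $\Delta(d,r)$ be the maximum of $\Phi_\rho(x)$ in (5) over all $x\in[0,1]^d$ and all $\rho\ge0$ with $\sum_h\rho_h=1$.

**Lemma 3.** For $0<\epsilon<1$ there is $k_0=k_0(d,r,\epsilon)$ with the following property. If $k\ge k_0$, $0\le m_1,\dots,m_d\le k$ and $N=\sum_h m_h$, then independent copies satisfy
$$\mathbb E\,\nu\Big(\sum_h\mathrm{Reg}(m_h)\Big)\ge(1-\Delta(d,r)-\epsilon)\min\{k,N\}.$$
For $N$ independent uniform $r$-sets, the same holds with $\alpha_r$ in place of $1-\Delta(d,r)$ and with $k_0=k_0(r,\epsilon)$.

*Proof.* As a function of $r\rho_h$, the value $D_h(z)$ linearly interpolates the sequence $1,z,z^2,\dots$. For $z\in[0,1]$ it is therefore nonnegative, nonincreasing and convex. Products preserve these three properties. So $c\mapsto\Phi_{c\rho}(x)$ is nonincreasing and convex, with value $1$ at $c=0$. Consequently, for every $\rho$,
$$1-\max_x\Phi_\rho(x)\ge(1-\Delta(d,r))\min\Big\{1,\sum_h\rho_h\Big\}.\tag{8}$$

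If $N\le\epsilon k/r^2$, a given support meets another support with probability at most $r^2N/k\le\epsilon$. Thus $\mathbb E\nu\ge(1-\epsilon)N$. If the claim failed in the remaining range for arbitrarily large $k$, a subsequence on which all $m_h/k$ converge would contradict Lemma 2 and (8).

For independent $r$-sets, monotonicity reduces the claim to $N\le k$. The same argument then applies, since $e^{-rcx^{r-1}}-cg(x)$ is convex in $c$. ∎

The next lemma compares $\Delta$ with Theorem 1. It must cover arbitrary LP solutions, including those in which some helpers hold much more of a file than others.

**Lemma 4.** Let $1\le r<d$ and $d'=d+r-1$. For an absolute constant $C$,
$$\Delta(d,r)\le\max_{0\le x\le1}\big\{(1-rx^{r-1}/d')^{d'}-g(x)\big\},\tag{9}$$
$$\Delta(d,r)\le(1+Cr^4e^{-r})(1-r/d)^d.\tag{10}$$

*Proof.* Fix $\rho$ with $\sum_h\rho_h=1$, and fix $x_1,\dots,x_d$. Put $y_h=x_h^{r-1}$ and $y=\sum_h\rho_hy_h$. Let $Q$ be the product in (5), and let $\Phi$ be the value of $\Phi_\rho$.

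The product $Q$ has $\sum_h\lceil r\rho_h\rceil\le d'$ factors of the form $1-y_h$ or $1-p_hy_h$. The subtracted terms add up to $ry$. Padding with factors equal to $1$, the AM–GM inequality and convexity give
$$Q\le(1-ry/d')^{d'}\le\sum_h\rho_h(1-ry_h/d')^{d'}.$$
This proves (9), and it also shows that $Q\le e^{-ry}$.

For (10) we may assume that $r$ exceeds a large absolute constant. Smaller $r$ are absorbed into $C$, because $\Delta\le1$ and $(1-r/d)^d\ge(r+1)^{-(r+1)}$. We may also assume that $\Phi>0$.

Put $z_h=1-y_h$, $z=1-y$ and $\xi=y^{1/(r-1)}$. As a function of $z$, the quantity $g(\xi)$ vanishes at $0$ and has derivative $r(1-\xi)$. This derivative is increasing in $z$ and is at least $z$. By Jensen's inequality,
$$\sum_h\rho_hg(x_h)\ge g(\xi)\ge z^2/2.\tag{11}$$
In particular, $e^{-ry}>g(\xi)=1-ry+(r-1)\xi y$.

*Step 1: $z$ is exponentially small.* We have
$$1-g(\xi)=y\big(1+(r-1)(1-\xi)\big)\le y\big(1+\ln(1/y)\big).$$
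Each of the following cases contradicts $e^{-ry}>g(\xi)$.

- If $y\le r^{-2}$, then $\xi\ge\sqrt y\ge ry$. So $e^{-ry}-1+ry\le r^2y^2/2\le(r-1)\xi y$.
- If $r^{-2}\le y\le r^{-1}$, then $1-g(\xi)\le y(1+2\ln r)\le ry/2\le1-e^{-ry}$.
- If $r^{-1}\le y\le0.1$, then $1-g(\xi)<0.34<1-e^{-ry}$.

Hence $y>0.1$, and (11) gives $z^2<2e^{-r/10}$. In particular, $r(r+1)z\le1/2$.

*Step 2: the bound for small $z$.* Let $s=d-r\ge1$ and $j=\sum_hn_h$. Define $\delta_i=((s+i)/d)^d$, so that $\delta_i\le e^{i-r}$ and $\delta_0=(1-r/d)^d$.

If $n_h\ge1$, then $\rho_h\ge1/r$, and so $z_h\le rz$. Also $\sum_hp_h=r-j$ and $\sum_hp_hz_h\le rz$. Using AM–GM and $d/s\le r+1$, we get
$$Q\le(rz)^j\Big(\frac{s+j+rz}{d}\Big)^d\le(rz)^j\delta_j\,e^{r(r+1)z}\le(rz)^j\delta_j\big(1+2r(r+1)z\big).$$
The last factor is at most $2$, and $\Phi\le Q-z^2/2$ by (11). We distinguish three cases.

- If $j=0$, maximizing over $z$ gives
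$$\Phi\le\delta_0+2r^2(r+1)^2\delta_0^2\le(1+8r^4e^{-r})\delta_0 .$$
- If $j=1$, then $\Phi\le2r^2\delta_1^2$. Since $(s+1)^2\le s(s+3)$, we have $\delta_1^2\le\delta_0\delta_3\le e^{3-r}\delta_0$. Hence $\Phi\le\delta_0$.
- If $j\ge2$, then $Q\le2e^{-r}(erz)^j\le2e^{2-r}r^2z^2\le z^2/2$, which contradicts $\Phi>0$.

This proves (10). ∎

**Theorem 2.** Fix $1\le r<d$ and $\epsilon>0$. On networks with all $d_u\le d$, a randomized polynomial-time algorithm finds a simple placement of degree $r$ with expected saving at least $(1-\Delta(d,r)-\epsilon)S^*$. Hence $1-\alpha(d,r)$ is at most the right side of (9) and at most the right side of (10).

*Proof.* Solve (2), and take $k=\max\{k_0,\lceil dF/\epsilon\rceil\}$. Draw $G_{f,h}$ from $\mathrm{Reg}(\lfloor k\rho_{f,h}\rfloor)$, independently for all $f$ and $h$. Choose coefficients by Lemma 1(a), checking the ranks and repeating until the failure probability is below $\epsilon$.

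Rounding lowers each minimum in (2) by at most $d/k$. By (3), this costs at most $\epsilon S^*$. Apply Lemma 3 to each triple $(u,j,f)$, and rescale $\epsilon$. ∎

For $r=1$, bound (9) equals $(1-1/d)^d$. Thus $\alpha(d,1)$ is exactly the ratio of [1].

### C. Degree $d$ attains the MDS optimum

At $r=d$, a deterministic choice of supports removes the loss entirely. Identify the packets of a file with $\mathbb Z_k$, where $k\ge d$. Let $\mathrm{Win}(m)$ consist of the $m$ cyclic windows of length $d$ that start at $\lfloor ik/m\rfloor$, for $0\le i<m$.

**Lemma 5.** For all integers $m_1,\dots,m_d\ge0$ with sum $N$,
$$\nu\Big(\sum_h\mathrm{Win}(m_h)\Big)=\min\{k,N\}.$$

*Proof.* A cyclic interval of $s\le k$ positions contains $\lfloor sm/k\rfloor$ or $\lceil sm/k\rceil$ starting points of $\mathrm{Win}(m)$. So the total number of starting points in it differs from $sN/k$ by strictly less than $d$. We verify Hall's condition on the smaller side.

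Suppose $N\le k$, and consider a collection of windows with union $T$. The condition is clear if $T=\mathbb Z_k$. Otherwise, each window lies in a maximal interval of $T$. If that interval has length $\ell$, its windows start in $\ell-d+1$ consecutive positions. There are fewer than $(\ell-d+1)+d$ such windows, hence at most $\ell$. Summing over the intervals gives at most $|T|$ windows.

Suppose $N\ge k$, and consider a set $T$ of packets. A window meets $T$ exactly when it starts in $T'=T-\{0,\dots,d-1\}$, a set that contains $T$. The condition is clear if $T'=\mathbb Z_k$. Otherwise, take a maximal interval of $T'$, of length $s$. By maximality, its first $d-1$ positions are outside $T$. It therefore contains at most $s-d+1$ elements of $T$, and it contains more than $s-d$ starting points. Summing over the intervals gives at least $|T|$ windows. ∎

**Theorem 3.** Every network with all $d_u\le d$ has a simple placement of degree $d$ that achieves saving $S^*$.

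*Proof.* Written as an LP, problem (2) has integer constraints, so it has a rational optimal solution. Let $k\ge d$ be a common denominator, and take $G_{f,h}=\mathrm{Win}(k\rho_{f,h})$. Lemmas 5 and 1(a) give $S=S^*$. ∎

**Remark.** The common denominator may be large. By (3), taking $k\ge\max\{d,dF/\epsilon\}$ and rounding down gives at least $(1-\epsilon)S^*$.

## IV. Sparse Placement with Unrestricted Connectivity

For fixed $r$, the bound of Theorem 1 tends to $1-e^{-r}$ as $d$ grows. We now show that the true limit is $\alpha_r$, and that the same constant is a computational barrier.

### A. Computational intractability

**Problem 1** (*Sparse Helper Gap Problem*). Given a flat network, distinguish between the following cases.

- **Yes:** some placement of whole files serves every request from the helpers, so that $S=S^*=1$.
- **No:** every placement of degree $r$, for every $k$ and every alphabet, has $S\le\alpha_r+\epsilon$.

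We need two lemmas about random multisets of supports on $n$ packets. Let $\lambda_\sigma$ be the expected multiplicity of the support $\sigma$. Both lemmas assume that
$$\sum_\sigma\lambda_\sigma\le n,\qquad\sum_\sigma\lambda_\sigma|\sigma|\le rn.\tag{12}$$
We write $\mathrm{cl}(G)=\{p:\nu(G+\{p\})=\nu(G)\}$, where $\{p\}$ denotes one singleton support.

**Lemma 6.** If the multiplicities in $G$ are independent Poisson variables satisfying (12), then $\mathbb E\nu(G)\le\alpha_rn$.

*Proof.* Add empty supports so that $\sum_\sigma\lambda_\sigma=n$. Let $\psi(t,\mathbf s)$ be the expected matching number when the means are $t\lambda_\sigma$ and each singleton $\{p\}$ has additional mean $s_p$. In this model put $y_p=\Pr[p\in\mathrm{cl}]$ and $y=\min_py_p$.

By (F4), $\partial_{s_p}\psi=1-y_p$. By (F4), (F5) and Jensen's inequality,
$$\partial_t\psi=\sum_\sigma\lambda_\sigma\Pr[\sigma\not\subseteq\mathrm{cl}]\le\sum_\sigma\lambda_\sigma(1-y^{|\sigma|})\le n(1-y^r).$$
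Fix $x\in[0,1]$ and let $a=rx^{r-1}$. The tangent to $y^r$ at $x$ gives $1-y^r\le g(x)+a(1-y)$. Therefore
$$\partial_t\psi\le ng(x)+an\max_p\partial_{s_p}\psi.$$

Start at $(1,\mathbf 0)$ and take $L$ steps. In each step, decrease $t$ by $1/L$ and increase $s_p$ by $an/L$ for a maximizing $p$. The second derivatives of $\psi$ are bounded, so each step lowers $\psi$ by at most $ng(x)/L+O(L^{-2})$.

At the end only singletons remain, and $\sum_ps_p=an$. There
$$\psi=\sum_p(1-e^{-s_p})\le n(1-e^{-a}).$$
Letting $L\to\infty$ gives $\mathbb E\nu(G)\le n(1-e^{-a}+g(x))$. Minimize over $x$. ∎

The symbols in a cache can be arbitrarily correlated, so Lemma 6 does not apply to them directly. The next lemma shows that such correlation is of little use unless some packet is concentrated in one group.

**Lemma 7.** Let $X_b$, for $b$ in a finite set, be independent random multisets whose sum satisfies (12). Let $\lambda_{b,\sigma}$ be the expected multiplicity of $\sigma$ in $X_b$. Fix $0<\delta\le1$, and call a packet $p$ *heavy* if $\sum_{\sigma\ni p}\lambda_{b,\sigma}>\delta$ for some $b$. Then
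$$\mathbb E\,\nu\Big(\sum_bX_b\Big)\le(\alpha_r+2\sqrt\delta)\,n+\#\{\text{heavy packets}\}.$$

*Proof.* Removing a packet from all supports lowers $\nu$ by at most one and preserves (12). So assume that no packet is heavy.

Let $\widetilde X_b$ have independent Poisson multiplicities with means $\lambda_{b,\sigma}$. For any fixed $G$, facts (F1), (F3) and (F4) give
$$\mathbb E\nu(G+X_b)-\nu(G)\le\sum_\sigma\lambda_{b,\sigma}\mathbf 1[\sigma\not\subseteq\mathrm{cl}(G)],$$
$$\mathbb E\nu(G+\widetilde X_b)-\nu(G)\ge\sum_\sigma\lambda_{b,\sigma}\Pr[\sigma\not\subseteq\mathrm{cl}(G+\widetilde X_b)].$$
For the second inequality, scale the means up from zero and note that the derivative is nonincreasing.

A support contributes to the difference of the right sides only if one of its packets enters the closure. Since no packet is heavy,
$$\mathbb E\nu(G+X_b)-\mathbb E\nu(G+\widetilde X_b)\le\delta\big(\mathbb E|\mathrm{cl}(G+\widetilde X_b)|-|\mathrm{cl}(G)|\big).\tag{13}$$

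Independently for each $b$, use $X_b$ with probability $s$, use $\widetilde X_b$ with probability $t$, and use nothing otherwise. Let $\psi(s,t)$ and $\chi(s,t)$ be the expected matching number and the expected closure size of the resulting sum. Both are polynomials.

Apply (13) with $G$ equal to the contribution of all indices other than $b$. Averaging over $G$ and summing over $b$ gives
$$\partial_s\psi-\partial_t\psi\le\delta\,\partial_t\chi .$$
Let $\eta=\sqrt\delta$, and integrate over the region $s,t\ge0$, $1-\eta\le s+t\le1$. Since $0\le\chi\le n$,
$$\int_{1-\eta}^1\big(\psi(\theta,0)-\psi(0,\theta)\big)\,d\theta\le\delta n.$$
In this range, $\psi(\theta,0)\ge\psi(1,0)-\eta n$ by (12), and $\psi(0,\theta)\le\psi(0,1)\le\alpha_rn$ by Lemma 6. Hence $\psi(1,0)\le(\alpha_r+\eta+\delta/\eta)n$. ∎

**Theorem 4.** For every integer $r\ge1$ and every $0<\epsilon<1-\alpha_r$, there is a constant $d$ such that Problem 1 is NP-hard on networks with all $d_u\le d$.

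*Proof.* We use two published results.

- For some $\epsilon_0>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $\epsilon_0$ of the edges monochromatic [14].
- If a two-prover game has value at most $1-\epsilon_0/2$, its $\ell$-fold parallel repetition has value at most $c^\ell$. Here $c<1$ depends only on $\epsilon_0$ and the sizes of the answer sets [15].

*The game.* One prover receives a random edge and answers with distinct colors for its two endpoints. The other receives a random endpoint of that edge and answers with a color. They win if their answers agree.

Repeat this game $\ell$ times. Denote the questions by $v$ and $w$, and the answer sets by $A$ and $B$, so that $|A|=6^\ell$. The winning condition has the form $\pi_{v,w}(a)=b$. For any constant $\gamma>0$, a constant $\ell$ makes the value at most $\gamma$ in the negative case.

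In the positive case, permute the colors of a proper coloring separately in each coordinate. This gives $|A|$ strategies $\phi_f$ that always win. For every $v$, the map $f\mapsto\phi_f(v)$ is a bijection onto $A$.

*The network.* There are $F=|A|$ files and one helper for each pair $(v,a)$. A user is drawn from $\mu$ as follows.

1. Draw $w$.
2. Draw $v_1,\dots,v_m$ independently from the law of $v$ given $w$.
3. Draw a uniform map $\tau:B\to[m]$.

Connect this user to every helper $(v_j,a)$ with $\tau(\pi_{v_j,w}(a))=j$. For constant $m$ and $\ell$, the network has polynomial size and $d_u\le m|A|$.

*Positive case.* Store file $f$ at the helpers $(v,\phi_f(v))$. A user finds it at $(v_j,\phi_f(v_j))$ for $j=\tau(\phi_f(w))$.

*Negative case.* Fix any placement of degree $r$, with supports $G_{v,a}$, and let $n=Fk$. For each $v$, the multiset $\sum_aG_{v,a}$ has at most $n$ members, of total size at most $rn$.

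Condition on $w,v_1,\dots,v_m$, and define
$$G^{j,b}=\sum_{a:\ \pi_{v_j,w}(a)=b}G_{v_j,a},\qquad X_b=G^{\tau(b),b}.$$
The user sees $\sum_bX_b$. The $X_b$ are independent, and their sum satisfies (12).

Within each $G^{j,b}$, remove every packet that occurs in more than $K$ supports. For each $j$, this affects at most $rn/K$ pairs $(p,b)$. Each such pair matters with probability $1/m$ and then lowers $\nu$ by at most one. The expected total decrease is thus at most $rn/K$.

Say that $p$ *collides* if it occurs in both $G^{j,b}$ and $G^{j',b}$ for some $b$ and some $j\ne j'$. After the removal, a packet that does not collide is not heavy for $\delta=K/m$. By (4) and Lemma 7,
$$S\le\alpha_r+2\sqrt{K/m}+r/K+\Pr[p\text{ collides}],\tag{14}$$
where the probability is over $w,v_1,\dots,v_m$ and a uniform packet $p$.

Let $L_p(v)$ be the set of answers $a$ for which $p$ occurs in $G_{v,a}$. We have $\sum_p|L_p(v)|\le rn$. So the probability that some $L_p(v_j)$ has more than $T$ elements is at most $mr/T$.

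For a fixed $p$, consider the following strategy. The first prover answers with a uniform element of $L_p(v)$. The second draws $v'$ from the law of $v$ given $w$, and answers with $\pi_{v',w}(a')$ for a uniform $a'\in L_p(v')$. Empty lists give arbitrary answers.

This strategy wins with probability at most $\gamma$. Hence, for $j\ne j'$, the probability that $L_p(v_j)$ and $L_p(v_{j'})$ both have size at most $T$ and have intersecting projections is at most $T^2\gamma$. It follows that
$$\Pr[p\text{ collides}]\le mr/T+m^2T^2\gamma .$$
Choose $K$, then $m$, then $T$ sufficiently large, and finally $\gamma$ sufficiently small. Then (14) gives $S\le\alpha_r+\epsilon$. ∎

**Remark.** The proof bounds the right side of (4), which can be computed from the supports alone. So, unless NP = RP, no randomized polynomial-time algorithm that lists its supports can guarantee a constant fraction larger than $\alpha_r$ of even the *uncoded* optimum.

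### B. The exact ratio

**Theorem 5.** Fix $r\ge1$ and $\epsilon>0$. On arbitrary networks, a randomized polynomial-time algorithm finds a simple placement of degree $r$ with expected saving at least $(\alpha_r-\epsilon)S^*$. Moreover, for all $d\ge r$,
$$\alpha_r\le\alpha(d,r)\le\alpha_r+3(r/d)^{1/3}.$$

*Proof.* Repeat the proof of Theorem 2 with independent uniform $r$-sets. By Lemma 3, $k_0$ does not depend on $d$. This gives the algorithm and the lower bound.

For the upper bound, take $\mathcal K(H,d)$ and let $X_b$ be the supports at the $b$-th helper of a random user. Counting a repeated helper more than once can only increase $\nu$. The multisets $X_1,\dots,X_d$ are independent and identically distributed, and their sum satisfies (12).

Each $X_b$ has total size at most $rn/d$, so at most $rn/(d\delta)$ packets are heavy. Apply (4) and Lemma 7 with $\delta=(r/d)^{2/3}$, and let $H\to\infty$. ∎

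## V. Numerical Results

The table evaluates the bounds above, rounded to three decimals. Each entry is a fraction of the MDS saving $S^*$.

| | $r=1$ | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|---|
| MDS blocks of $r$ packets [5], unrestricted $d$ | 0.632 | 0.729 | 0.776 | 0.805 |
| Optimal ratio $\alpha_r$, unrestricted $d$ | 0.632 | 0.838 | 0.939 | 0.979 |
| Achievable for $d=4$, by (9) and Theorem 3 | 0.684 | 0.894 | 0.980 | 1 |
| Converse for $d=4$, by Theorem 1 | 0.684 | 0.938 | 0.996 | 1 |

In both settings, combining two packets removes more than half of the worst-case loss of uncoded placement.

## VI. Conclusion

We measured how far the uncoded FemtoCaching ratio improves when cached symbols have average degree $r$. The worst-case loss $(1-1/d)^d$ becomes $(1-r/d)^d$, up to a factor $1+O(r^4e^{-r})$, and it vanishes exactly at $r=d$. For unrestricted connectivity, the constant $\alpha_r$ is both the information-theoretic limit and the computational limit.

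The exact value of $\alpha(d,r)$ for fixed $1<r<d$ remains open. Our converse networks are not geometric, so smaller degrees may suffice for helpers with disk-shaped coverage in the plane.

## Appendix: Basic Definitions

A *matching* of a multiset $G$ of supports assigns distinct packets to some members of $G$, each member receiving one of its own packets. We use the following standard facts about the maximum size $\nu(G)$.

**(F1)** The function $\nu$ is the rank function of a transversal matroid. It is monotone and submodular, and adding one support raises it by at most one.

**(F2)** By König's theorem, there is a set of $\nu(G)$ packets and supports that meets every packet–support incidence.

**(F3)** The set $\mathrm{cl}(G)$ grows with $G$, by submodularity. For nonempty $\sigma$ we have $\nu(G+\sigma)=\max_{p\in\sigma}\nu(G+\{p\})$. Hence, for all $\sigma$,
$$\nu(G+\sigma)-\nu(G)=\mathbf 1[\sigma\not\subseteq\mathrm{cl}(G)].$$

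**(F4)** Suppose that $G$ includes a Poisson number of copies of $\sigma$, with mean $\lambda$, independent of the rest of $G$. Then
$$\partial_\lambda\mathbb E\nu(G)=\mathbb E[\nu(G+\sigma)-\nu(G)]=\Pr[\sigma\not\subseteq\mathrm{cl}(G)].$$

**(F5)** Increasing events of independent variables are positively correlated (Harris's inequality [16]). So, for independent multiplicities,
$$\Pr[\sigma\subseteq\mathrm{cl}(G)]\ge\prod_{p\in\sigma}\Pr[p\in\mathrm{cl}(G)].$$
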